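# The range of exact inference on AR(p) models with non-stationary innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Politis showed that the Yule-Walker estimator can be bootstrapped when the innovations are a weakly dependent white noise whose higher order structure changes arbitrarily in time. This paper determines what else can be done in that model. For a smooth function of sample averages, an asymptotically exact confidence interval of length $O_p(n^{-1/2})$ exists if and only if the linearized statistic is a combination of the sample mean and the sample autocovariances. The necessity applies to every method, including subsampling, self-normalization and randomized intervals. Whenever exact inference is possible, the second order wild bootstrap supplies it.

For the remaining statistics, we give two bootstrap procedures that bound the sampling covariance from below and from above. Both bounds are sharp for non-degenerate stationary innovations that are functions of finitely many i.i.d. variables. Such a series is an exact mixture of weakly stationary autoregressions, and their sampling covariance can be placed arbitrarily close to any matrix between the bounds.

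## 1 Introduction

The autoregressive model with white noise innovations,
$$X_t=\sum_{j=1}^p a_jX_{t-j}+\epsilon_t,\qquad \mathbf E\epsilon_t=0,\qquad \mathbf E\epsilon_s\epsilon_t=\sigma^2\mathbf 1_{s=t},\tag{1}$$
restricts only the first two moments of a time series. Zhang and Politis [1] added moment and weak dependence conditions, but allowed the distribution of $\epsilon_t$ to be different at every $t$. They proved that their *second order wild bootstrap* gives asymptotically exact intervals for the coefficients. Zhang, Paparoditis and Politis [2] extended it to simultaneous inference on other second order parameters. There are three reasons to look beyond such parameters.

1. Model diagnostics use the skewness, the kurtosis and the autocovariances of absolute values.
2. Robust versions of the Yule-Walker estimator replace the products $X_tX_{t-k}$ by clipped products.
3. Under strict stationarity, the block bootstrap handles smooth functions of averages in general [3], and Kreiss et al. [4] identified the functions that the AR sieve bootstrap handles. We know of no such description under weak stationarity.

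We therefore ask:

*Which statistics admit exact inference, by any method, when the series is only weakly stationary?*

**Example 1**

Let $\nu_+$ be uniform on $\pm1$, and let $\nu_-$ put mass $8/9$ at $0$ and $1/18$ at each of $\pm3$. Both have mean 0 and variance 1. Toss fair coins $\omega_t=\pm$ and draw $X_t=\epsilon_t$ from $\nu_{\omega_t}$ independently. If the coins are regarded as fixed, the series is a non-stationary white noise. If they are regarded as random, it is i.i.d. The data are the same under both readings, but table 1 shows that the sampling variances need not be.

Table 1: Asymptotic variance of $n^{-1/2}\sum_tF_t$ in example 1.

| $F_t$ | Fixed coins | Random coins |
|---|---|---|
| $X_tX_{t-1}$ | 1 | 1 |
| $X_t^2$ | 4 | 4 |
| $\min(X_t^2,1)$ | 4/81 | 20/81 |

The mechanism in the last row is well known: unequal means inflate variance estimates. Liu [5] studied it for Efron's bootstrap, Gallant and White [6] for kernel estimators, and Gonçalves and White [7] for block bootstraps. Yap [8] is a recent treatment of variance estimation with dependence and unequal means. Those works analyze particular procedures, and our upper bound is an instance of the effect they describe. The closest analogue of a two-sided result is the sharp variance bounds of Aronow et al. [9] for randomized experiments.

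This paper proves three results. Theorem 1 answers the question for all methods at once and for the type of statistic studied in [4]. It excludes even intervals that never estimate a variance. Theorem 2 shows that weak stationarity gives a data-based *lower* bound on every sampling covariance. Theorem 3 shows that, for a class of stationary series, the data reveal nothing beyond the two bounds.

Section 2 fixes the notation and assumptions, and section 3 gives two lemmas. Section 4 characterizes exact inference. Section 5 treats the bootstrap bounds, section 6 evaluates them in examples, and section 7 concludes. Proofs are in the appendix.

## 2 Preliminary

Let $e_t$, $t\in\mathbb Z$, be independent but not necessarily identically distributed. They may be vectors, since a vector can be coded as a real number. For a sequence $Y_t=g_t(\dots,e_{t-1},e_t)$, obtain $Y_t(j)$ by replacing $e_{t-j}$ with an independent copy. Following Wu [10], put
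$$\delta_{j,q}(Y)=\sup_t\|Y_t-Y_t(j)\|_q,\qquad \Theta_{k,q}(Y)=\sum_{j\ge k}\delta_{j,q}(Y),$$
with $\delta_{j,q}=0$ for $j<0$. We write $|\cdot|$ for the Euclidean or operator norm, $d_{BL}$ for the bounded Lipschitz distance, and $\Phi$ for the standard normal distribution function. $A\preceq B$ means that $B-A$ is positive semi-definite. Constants $C$ may change from line to line.

Fix $p\ge1$, $m\ge8$ and $\alpha>1$. We use the conditions of [1].

**Assumptions**

1. $\epsilon_t=g_t(\dots,e_{t-1},e_t)$ is a white noise with variance $\sigma^2>0$.
2. $\sup_t\|\epsilon_t\|_m<\infty$ and $\sup_{k\ge0}(1+k)^\alpha\Theta_{k,m}(\epsilon)<\infty$.
3. $X_t$ is weakly stationary with mean 0.
4. Equation (1) holds, and $1-\sum_ja_jz^j\ne0$ for $|z|\le1$.
5. The covariance matrix of $(X_1,\dots,X_p)$ is non-singular. The smallest eigenvalue of the covariance matrix of $n^{-1/2}\sum_{t=1}^n(X_t^2,X_tX_{t-1},\dots,X_tX_{t-p})^T$ is bounded away from 0 for large $n$.

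Let $\mathcal W$ be the set of laws of all series satisfying assumptions 1 to 5.

Fix $r\ge0$ and a function $f:\mathbb R^{r+1}\to\mathbb R^d$ with
$$|f(x)-f(x')|\le C(1+|x|+|x'|)^{m/4-1}|x-x'|.\tag{2}$$
Define
$$F_t=f(X_{t-r},\dots,X_t),\quad T_n=\frac1n\sum_{t=1}^nF_t,\quad S_n=\sqrt n(T_n-\mathbf ET_n),\quad V_n=\operatorname{Cov}(S_n).$$
To avoid edge terms, we assume that the sample contains the $O(\log n)$ values $X_t$, $t\le0$, that our formulas use.

Let $\mathcal M$ be the set of all limit points of $\mathbf ET_n$ under laws in $\mathcal W$. Let $G:\mathbb R^d\to\mathbb R$ be measurable, and continuously differentiable on an open set containing $\mathcal M$. Set $\nabla G=0$ outside that set. The statistic and its target are
$$\hat\theta_n=G(T_n),\qquad\theta_n=G(\mathbf ET_n).$$
A linear combination of Yule-Walker estimators has this form, and its target is the same combination of the $a_j$. Finally, put
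$$Z_t^{(L)}=(X_t,\ X_t^2,\ X_tX_{t-1},\dots,X_tX_{t-L})^T.$$

**Definition 1**

A function $h:\mathbb R^{r+1}\to\mathbb R$ is *second order* if
$$h(x_0,\dots,x_r)=q(x_0,\dots,x_r)+g(x_1,\dots,x_r)-g(x_0,\dots,x_{r-1})$$
for some function $g$ and some polynomial $q$ of degree at most 2.

**Remark 1**

Suppose such an $h$ satisfies (2). Then so does $g$, because $g(x_1,\dots,x_r)-g(0)=\sum_{i=1}^r(h-q)(0,\dots,0,x_1,\dots,x_i)$. Telescoping gives a number $b_0$ and a vector $b$ with
$$\sup_n\Big\|\sum_{t=1}^n\big(h(X_{t-r},\dots,X_t)-b_0-b^TZ_t^{(r)}\big)\Big\|_2<\infty.\tag{3}$$
So the average of $h$ is a combination of the sample mean and the sample autocovariances, up to a constant and $O_p(1/n)$.

## 3 Some properties of sample averages

The first lemma shows that asymptotic normality holds for every $f$.

**Lemma 1**

Suppose assumptions 1 to 4. Let $Y_t$ and $Y_t'$ be any two coordinates of $(F_t,Z_t^{(L)})$, each centered at its own expectation. There is a constant $C$, depending only on $m$, $\alpha$, $f$, the $a_j$ and the bounds in assumption 2, such that the following hold.

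1. $\|\sum_tc_tY_t\|_4\le C(\sum_tc_t^2)^{1/2}$ for all numbers $c_t$.
2. $|\mathbf EY_sY_t'|\le C(1+(|s-t|-L)_+)^{-\alpha}$.
3. $\|\sum_{t\in I}(Y_tY'_{t+k}-\mathbf EY_tY'_{t+k})\|_2\le C|I|^{1/2}$ for all $k$ and all finite sets $I$.

Moreover, $d_{BL}(\operatorname{law}(S_n),N(0,V_n))\to0$.

The second lemma is a test for definition 1. Let $x,u_1,u_2,u_3$ be finitely supported real sequences. For $A\subset\{1,2,3\}$ put $x^A=x+\sum_{i\in A}u_i$, and define the third difference
$$\Delta h(x;u)=\sum_{t\in\mathbb Z}\ \sum_{A}(-1)^{|A|}h(x^A_{t-r},\dots,x^A_t).$$
Only finitely many $t$ contribute.

**Lemma 2**

A continuous function $h$ is second order if and only if $\Delta h(x;u)=0$ for all $x$ and $u$.

## 4 Existence of exact confidence intervals

**Theorem 1**

Fix $0<\beta<1$. The following statements are equivalent.

1. For every $\mu\in\mathcal M$, the function $\nabla G(\mu)^Tf$ is second order.
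2. There is a distribution $\hat H_n$, computed from the sample, such that under every law in $\mathcal W$,
$$d_{BL}\big(\hat H_n,\ \operatorname{law}(\sqrt n(\hat\theta_n-\theta_n))\big)=o_p(1).$$
3. There is an interval $I_n$, computed from the sample and possibly randomized, such that under every law in $\mathcal W$,
$$\operatorname{length}(I_n)=O_p(n^{-1/2})\quad\text{and}\quad\operatorname{Prob}(\theta_n\in I_n)\to1-\beta.$$

When they hold, $\hat H_n$ can be taken from the second order wild bootstrap, as in part 3 of theorem 2.

Statement 1 holds for the Yule-Walker estimator. It fails for the averages of $|X_t|$, of $|X_tX_{t-1}|$, and of lagged products of observations clipped to $[-1,1]$.

**Remark 2**

Statement 3 requires no uniformity over $\mathcal W$, and $I_n$ need not be related to $\hat\theta_n$. The processes used to refute it have finitely dependent innovations and share one autocovariance function. The length condition cannot be relaxed. For any $c_n\to\infty$, one obtains exact coverage trivially by reporting $\hat\theta_n\pm c_n/\sqrt n$ with probability $1-\beta$ and the empty set otherwise.

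**Remark 3**

The proof of necessity interpolates between the two readings of example 1. Forgetting a fraction $\lambda$ of the coins leaves the data unchanged and adds Gaussian noise with variance proportional to $\lambda$ to the target. Exact coverage for $0<\lambda\le1$ extends by analyticity to every noise level, which an interval of bounded length cannot achieve. The use of analytic continuation in problems about similar tests goes back to Linnik [11].

## 5 Bootstrap bounds & their sharpness

When statement 1 fails, one can still try to bound $V_n$. The useful observation is that the covariance between $S_n$ and a sample autocovariance remains estimable, because one of its two factors has a constant mean. We can therefore regress $S_n$ on second order statistics.

**Additional assumption**

6. The kernel $K\ge0$ is symmetric, integrable, continuously differentiable and decreasing on $[0,\infty)$. It has $K(0)=1$ and a non-negative integrable Fourier transform. The bandwidth satisfies $k_n\to\infty$ and $k_n=o(\sqrt n)$.

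This is the kernel condition of [1]. It makes the matrix $K_{st}=K((s-t)/k_n)$ positive semi-definite.

**Algorithm 1: lower and upper wild bootstrap**

1. Set $L=\max(1,\lfloor\log\min(k_n,\sqrt n/k_n)\rfloor)$ and $Z_t=Z_t^{(L)}$. Stack $F_t$ and $Z_t$ into $Y_t$, with sample mean $\bar Y$, and compute
$$\hat\Omega=\frac1n\sum_{s,t=1}^nK_{st}(Y_s-\bar Y)(Y_t-\bar Y)^T=\begin{pmatrix}\hat\Omega_{FF}&\hat\Omega_{FZ}\\ \hat\Omega_{ZF}&\hat\Omega_{ZZ}\end{pmatrix}.$$
2. Draw centered Gaussian multipliers $w_t$ with covariances $K_{st}$, and an independent standard normal vector $\xi\in\mathbb R^{L+2}$.
3. Compute $Z^*=n^{-1/2}\sum_t(Z_t-\bar Z)w_t$ and
$$S^-=\hat\Omega_{FZ}(\hat\Omega_{ZZ}+L^{-1}\mathrm{Id})^{-1}(Z^*+L^{-1/2}\xi),\qquad S^+=\frac1{\sqrt n}\sum_t(F_t-T_n)w_t.$$
4. Repeat steps 2 and 3, and report the quantiles of $|\nabla G(T_n)^TS^-|$ and $|\nabla G(T_n)^TS^+|$.

Here $Z^*$ is the second order wild bootstrap replicate of [1], with the sample mean added, and $S^+$ is Shao's dependent wild bootstrap [12]. Given the data, $S^\pm$ are Gaussian with covariances
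$$\hat V^-=\hat\Omega_{FZ}(\hat\Omega_{ZZ}+L^{-1}\mathrm{Id})^{-1}\hat\Omega_{ZF},\qquad\hat V^+=\hat\Omega_{FF}.$$

For a strictly stationary series, write $[Y]^2=\sum_{k\in\mathbb Z}\operatorname{Cov}(Y_0,Y_k)$ for the long-run variance. Define $V=\lim V_n$, and define $V_*$ by
$$c^TV_*c=c^TVc-\inf_{L,\,b}\,[c^TF-b^TZ^{(L)}]^2,\qquad c\in\mathbb R^d.\tag{4}$$
Thus $V_*$ is the long-run covariance of the orthogonal projection of $F$ on the closed span of the second order statistics.

**Theorem 2**

Suppose assumptions 1 to 6.

1. $\hat V^--o_p(1)\preceq V_n\preceq\hat V^++o_p(1)$.
2. If $X_t$ is strictly stationary, then $\hat V^-\to V_*$ and $\hat V^+\to V$ in probability.
3. If statement 1 of theorem 1 holds, then the bootstrap law of $\nabla G(T_n)^TS^-$ satisfies statement 2.

Suppose the asymptotic variance of $\hat\theta_n$ stays away from 0. The upper bootstrap then gives a conservative interval, and the lower bootstrap bounds how much too long that interval is. To show that neither bound can be improved, we consider the following stationary series.

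**Additional assumption**

7. $\epsilon_t=g(e_{t-\ell},\dots,e_t)$ for i.i.d. $e_t$, a fixed function $g$ and some $\ell\ge0$. The long-run covariance matrix of
$$W_t=(\epsilon_t,\ \epsilon_t^2-\sigma^2,\ \epsilon_t\epsilon_{t-1},\dots,\epsilon_t\epsilon_{t-3\ell})^T$$
is non-singular.

This holds for i.i.d. innovations with at least three support points. It also holds for the product normal innovations $e_te_{t-1}$ of [1], for which the matrix is diagonal and positive.

**Theorem 3**

Suppose the law $P$ satisfies assumptions 1 to 5 and 7. Let $V_*\preceq V'\preceq V$ and $\eta>0$. Then there are a random sequence $\omega$ and laws $Q_\omega$ with the following properties.

1. $P=\mathbf EQ_\omega$, as laws of the entire series.
2. Almost surely $Q_\omega\in\mathcal W$, with finitely dependent innovations and the same $a_j$ and $\sigma^2$ as $P$.
3. Almost surely $V_n(Q_\omega)$ converges to a constant matrix $V''$, and $|V''-V'|<\eta$.

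Conversely, whenever $P=\mathbf EQ_\omega$ with $Q_\omega\in\mathcal W$, we have $V_*-o_p(1)\preceq V_n(Q_\omega)\preceq V+o_p(1)$.

**Corollary 1**

Suppose two other statistics $\tilde V^-$ and $\tilde V^+$ satisfy part 1 of theorem 2 under every law in $\mathcal W$. Then under every $P$ as in theorem 3,
$$\tilde V^-\preceq\hat V^-+o_p(1),\qquad\hat V^+\preceq\tilde V^++o_p(1).$$

**Remark 4**

The proof attaches a label $\omega_j$ to each long block of the series. The label can reveal almost all of the regression residual of $S_n$ in that block. It must also leave every mean and every covariance exactly unchanged, which imposes of order $N^2$ constraints on a block of length $N$. A related requirement appears in the perfect privacy problem of [13]. We meet the constraints approximately by a local dependence expansion of the kind used in Stein's method [14], and then exactly by the Hahn-Banach theorem.

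## 6 Numerical result

The values in this section are calculated from formulas, without simulation. Let $P$ be the Gaussian AR(1) law with coefficient $\rho$ and variance 1. Let $f(x)=\sum_kc_kH_k(x)$ in Hermite polynomials, and take $m$ large enough for (2). Orthogonality of Wiener chaoses gives
$$V=\sum_{k\ge1}k!\,c_k^2\,\frac{1+\rho^k}{1-\rho^k},\qquad V_*=\sum_{k=1}^2k!\,c_k^2\,\frac{1+\rho^k}{1-\rho^k}.$$

Table 2: Variance bounds for standard Gaussian white noise, after linearization. The last column is $2\Phi(1.645\sqrt{V/V_*})-1$. It is the supremum, over the mixtures in theorem 3, of the limiting coverage of the nominal 90% upper bootstrap interval.

| Statistic | $V_*$ | $V$ | Largest coverage |
|---|---|---|---|
| Yule-Walker estimator | 1 | 1 | 90.0% |
| Mean absolute value | $1/\pi$ | $1-2/\pi$ | 92.1% |
| Fourth moment | 72 | 96 | 94.2% |
| Third moment | 9 | 15 | 96.6% |
| Skewness | 0 | 6 | 100% |
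| Kurtosis | 0 | 24 | 100% |

So a record distributed exactly as i.i.d. normal data may come from a randomly chosen white noise under which the sample kurtosis has arbitrarily small asymptotic variance. In example 1, the random coin law has $V_*=(4/9)^2/4=4/81$. The fixed coins therefore attain the lower bound.

## 7 Conclusion

In the model of [1], exact root-$n$ inference on a smooth function of averages is possible precisely when its linearization is second order. The second order wild bootstrap thus has the largest range that any method can have. For other statistics it still yields a lower bound on the variance, which complements the familiar conservative upper bound.

The characterization and the validity of both bounds hold throughout the model. We proved sharpness of the lower bound only under assumption 7, and do not know whether it extends to innovations with infinite memory.

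## A Preliminary

Burkholder's inequality [15] and the triangle inequality give, for martingale differences $\xi_j$,
$$\Big\|\sum_j\xi_j\Big\|_q^2\le C\sum_j\|\xi_j\|_q^2,\qquad q=2,4.\tag{5}$$

A square integrable function $\xi$ of finitely many $e_t$ has an orthogonal Hoeffding decomposition $\xi=\sum_A\xi_A$; see [16]. The term $\xi_A$ depends only on $e_A=(e_t)_{t\in A}$ and integrates to zero in each of those variables. Also $\mathbf E(\xi\mid e_I)=\sum_{A\subset I}\xi_A$. If only sets with $|A|\le k$ occur, then
$$\|\xi\|_4^2\le C_k\sum_A\|\xi_A\|_4^2.\tag{6}$$
To see this, group the sets by their largest element. The groups are martingale differences, so (5) applies. Within the group with largest element $j$, split off $A=\{j\}$, add $e_j$ to the filtration, and group by the second largest element. Repeating this at most $k$ times proves (6).

## B Proofs of lemmas in section 3

*Proof of lemma 1.* We have $X_t=\sum_{j\ge0}\psi_j\epsilon_{t-j}$ with geometrically decaying $\psi_j$. Hence $\|X_t\|_m\le C$ and $\Theta_{k,m}(X)\le C(1+k)^{-\alpha}$, as in lemmas 1 and 3 of [1]. Hölder's inequality and (2) give
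$$\delta_{j,4}(F)\le C\sum_{i=0}^r\delta_{j-i,m}(X),\qquad\delta_{j,4}(X_tX_{t-k})\le C\big(\delta_{j,m}(X)+\delta_{j-k,m}(X)\big).$$
So $\Theta_{k,4}(Y)\le C(1+(k-L)_+)^{-\alpha}$.

Let $\mathcal P_j=\mathbf E(\cdot\mid e_i,i\le j)-\mathbf E(\cdot\mid e_i,i<j)$. Then $Y_t=\sum_{j\ge0}\mathcal P_{t-j}Y_t$ and $\|\mathcal P_{t-j}Y_t\|_q\le\delta_{j,q}(Y)$. Applying (5) for each $j$ proves part 1. For $s\le t$ we have $|\mathbf EY_sY'_t|\le\|Y_s\|_2\Theta_{t-s,2}(Y')$, which proves part 2. The products in part 3, indexed by their later time, have $\Theta_{0,2}\le C$ uniformly in $k$. The argument for part 1 therefore applies to them in $L^2$.

For the last assertion, put $F_t^k=\mathbf E(F_t\mid e_{t-k},\dots,e_t)-\mathbf EF_t$. For fixed $j$, the differences $F_t^j-F_t^{j-1}$ are orthogonal in $t$ and have norm at most $\delta_{j,2}(F)$. Thus
$$\Big\|S_n-n^{-1/2}\sum_{t=1}^nF_t^k\Big\|_2\le\Theta_{k+1,2}(F).\tag{7}$$
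For fixed $k$, divide the last sum into blocks of length $\lfloor\sqrt n\rfloor$ separated by gaps of length $k$. The gaps are negligible in $L^2$. The normalized block sums are independent, and their fourth moments add up to $O(n^{-1/2})$. Lyapunov's theorem applies along every subsequence on which the covariance converges. Now let $k\to\infty$. ∎

*Proof of lemma 2.* Subtract a constant so that $h(0)=0$, and let $H(x)=\sum_th(x_{t-r},\dots,x_t)$ for finitely supported $x$. Then $\Delta h$ is, up to sign, a third difference of $H$. If $h$ is second order, $H$ is a polynomial of degree at most 2, so $\Delta h=0$.

Conversely, suppose $\Delta h=0$, and restrict $H$ to sequences supported on $\{0,\dots,r\}$. It is continuous and its third differences vanish. Mollification shows that it is a polynomial of degree at most 2.

Put $g(z_1,\dots,z_r)=\sum_{i=1}^rh(z_i,\dots,z_r,0,\dots,0)$. Windows that start before time 0 do not contain $x_r$. They cancel in the difference
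$$H(x_0,\dots,x_r)-H(x_0,\dots,x_{r-1},0)=h(x_0,\dots,x_r)+g(x_1,\dots,x_r)-g(x_0,\dots,x_{r-1}).$$
Hence $h$ is second order. ∎

## C Proof of the theorem in section 4

We first construct a family of laws on which $\mathbf ET_n$ is an affine function of a sequence of coins.

**Lemma 3**

Suppose statement 1 of theorem 1 fails. Then there are coefficients $a_j$, an integer $N$, laws $\Lambda_\pm$ on $\mathbb R^N$, and vectors $\mu_0,\kappa$ with the following properties.

For $y_0,y_1,\dots\in[-1,1]$, put $y_j=0$ for $j<0$. Let $Q_y$ be the law of the causal solution of (1) when the blocks $(\epsilon_{jN+1},\dots,\epsilon_{jN+N})$ are independent with laws $\frac{1+y_j}2\Lambda_++\frac{1-y_j}2\Lambda_-$. Then $Q_y\in\mathcal W$. With $J=\lceil n/N\rceil$ and $\bar y=J^{-1}\sum_{j=0}^{J-1}y_j$,
$$\mathbf E_{Q_y}T_n=\mu_0+\kappa\bar y+O(1/n)\quad\text{uniformly in }y.\tag{8}$$
Moreover, $G$ is continuously differentiable near $\mu_0+\kappa\vartheta$, and $\nabla G(\mu_0+\kappa\vartheta)^T\kappa\ne0$, for all $|\vartheta|\le1$.

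*Proof.* Take $Q\in\mathcal W$ and a limit point $\mu$ of $\mathbf E_QT_n$ such that $c^Tf$ is not second order, where $c=\nabla G(\mu)$. We use the $a_j$ and $\sigma^2$ of $Q$. By lemma 2, $c^T\Delta f(x;u)\ne0$ for some $x,u$.

**Construction.** Shift these sequences so that they are supported in $\mathcal I=\{N_0+1,\dots,N_0+w\}$. Here $w\ge p+1$ is fixed, and $N_0\ge r$ will be large. Put $N_2=N_0+w+p+r$, and define $z^A\in\mathbb R^{N_2}$ by
$$z^A_t=x^A_t-\sum_ia_ix^A_{t-i}.$$
The response of the autoregression to the innovations $z^A$ is exactly $x^A$, which vanishes outside $\mathcal I$.

Let $\nu_+$ and $\nu_-$ be the laws of $z^A$ when $A$ is uniform among the even and the odd subsets, respectively. They have the same first and second moments, because third differences annihilate quadratics. For a small $\tau>0$, not depending on $N_0$, there is therefore a non-singular Gaussian law $\mathcal N$ such that both $(1-\tau)\mathcal N+\tau\nu_\pm$ have mean 0 and covariance $\sigma^2\mathrm{Id}$. Set $N=N_1+N_2$ and
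$$\Lambda_\pm=\operatorname{law}_Q(\epsilon_1,\dots,\epsilon_{N_1})\otimes\big((1-\tau)\mathcal N+\tau\nu_\pm\big).$$
The resulting innovations are a white noise. Their $m$-th moments are bounded uniformly in $y$, $N_0$ and $N_1$.

**The mean.** The second part of block $j$ can be generated as follows. With probability $1-\tau$ it is drawn from $\mathcal N$. Otherwise it equals $z^{A_j}$, where $\operatorname{Prob}(A_j=A)=(1+(-1)^{|A|}y_j)/8$.

The choice of $A_j$ affects $X_t$ only for $t\in\mathcal I_j=\mathcal I+jN+N_1$. A window $\{t-r,\dots,t\}$ that meets $\mathcal I_j$ lies in the second part of block $j$. Consequently the sum of $\mathbf EF_t$ over block $j$ equals $N\mu_0+y_j\kappa'$, where
$$\kappa'=\frac\tau8\,\mathbf E\,\Delta f(x+R;u).$$
Here $\mu_0$ is the average over a period when $y=0$, and $R$ is the response to the innovations that precede the second part. Within that part, the law of $R$ depends on neither $y$ nor $j$. This proves (8) with $\kappa=\kappa'/N$.

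On the relevant windows $\|R_t\|_m\to0$ as $N_0\to\infty$, uniformly in $N_1$. By (2), we can fix $N_0$ so that $\kappa'$ is bounded and $|c^T\kappa'|$ is bounded away from 0, uniformly in $N_1$.

In the first part of a block, the series can be coupled with a series of law $Q$ so that the difference decays geometrically in $L^m$. Hence $\mu_0-\mathbf E_QT_{N_1}=O(1/N_1)$. Along a subsequence of $N_1$, therefore, $\mu_0+\kappa\vartheta\to\mu$ uniformly in $|\vartheta|\le1$. The assertions about $G$ hold for a large $N_1$ in that subsequence.

**Membership in $\mathcal W$.** Take the whole block $j$ as the variable $e_{jN+1}$. Then $\delta_{k,m}(\epsilon)=0$ for $k\ge N$, and assumptions 1 to 4 hold. The first condition in assumption 5 is inherited from $Q$.

For the second, let $q=\sum_{t=1}^n\sum_{k=0}^pb_kX_tX_{t-k}$. Condition on everything except the values of the vectors drawn from $\mathcal N$ in complete blocks within $[1,n]$. Then $q$ is a quadratic polynomial in independent non-singular Gaussian vectors. Its conditional variance is at least a constant times the sum of the squared norms of the diagonal blocks of its Hessian.

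Perturbing the vector in block $j$ can add to $X$ any path $v$ supported on $\mathcal I_j$. On such paths the quadratic part of $q$ is $\sum_kb_k\sum_tv_tv_{t-k}$. Since $w\ge p+1$, each diagonal block has norm at least a constant times $|b|$. The expected number of Gaussian blocks is $(1-\tau)\lfloor n/N\rfloor$. So $\operatorname{Var}(q)\ge n|b|^2/C$ for large $n$. ∎

*Proof of theorem 1.* **1 implies 2** by part 3 of theorem 2, which is proved in appendix D.

**2 implies 3.** Let $\xi$ be an independent standard normal variable. Let $\hat c$ be the $1-\beta$ quantile of the absolute value of a variable with law $\hat H_n*N(0,1)$. Take $I_n=\hat\theta_n+(\xi\pm\hat c)/\sqrt n$.

By lemma 1 and the delta method, every subsequence has a further subsequence along which $\sqrt n(\hat\theta_n-\theta_n)$ converges in law to some $N(0,v)$. Along it, $\hat c\to\sqrt{1+v}\,\Phi^{-1}(1-\beta/2)$ in probability. This gives both the length and the coverage.

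**3 implies 1.** Suppose statement 3 holds and statement 1 fails, and use the laws of lemma 3. Draw $\vartheta$ uniformly from $(-1,1)$. Given $\vartheta$, draw i.i.d. signs $\omega_0,\omega_1,\dots$ with mean $\vartheta$. Given these, draw the series from $Q_\omega$.

Fix $0<\lambda\le1$, and draw Bernoulli($\lambda$) variables $\iota_j$ independently of each other and of everything else. Put
$$y_j=\iota_j\vartheta+(1-\iota_j)\omega_j.$$
The block laws are affine in $y_j$. So, conditionally on $(\vartheta,\iota,y)$, the series has law $Q_y$. Write $\theta_n(y)$ for the target under $Q_y$. By dominated convergence,
$$\operatorname{Prob}(\theta_n(y)\in I_n)\to1-\beta.\tag{9}$$
By Fatou's lemma and dominated convergence, $\sqrt n\operatorname{length}(I_n)$ is tight under the joint law.

Let $\mathcal G_n$ be generated by $\omega_0,\dots,\omega_{J-1}$, the sample, and the randomization of $I_n$. The sample depends on $\vartheta$ only through these $J$ signs. Given $\mathcal G_n$, the variable $(1+\vartheta)/2$ therefore has the Beta law with parameters $1+J(1\pm\bar\omega)/2$, and it is independent of $\iota$. Now
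$$\sqrt J(\bar y-\bar\omega)=\bar\iota\sqrt J(\vartheta-\bar\omega)+J^{-1/2}\sum_{j<J}(\iota_j-\lambda)(\bar\omega-\omega_j).$$
Almost surely $\bar\omega$ converges to a point of $(-1,1)$ and $\bar\iota\to\lambda$. Apply the normal approximation of the Beta law to the first term and Lyapunov's theorem to the second. Conditionally on $\mathcal G_n$, the terms are asymptotically independent centered normals, with variances $\lambda^2(1-\bar\omega^2)$ and $\lambda(1-\lambda)(1-\bar\omega^2)$.

Put $s_n=|\nabla G(\mu_0+\kappa\bar\omega)^T\kappa|\sqrt{1-\bar\omega^2}$, which has a positive limit almost surely. By (8) and the delta method, the conditional law of $\sqrt J(\theta_n(y)-\theta_n(\omega))/s_n$ converges to $N(0,\lambda)$.

Write the endpoints of $\sqrt J(I_n-\theta_n(\omega))/s_n$ as $A_n$ and $A_n+D_n$, taking $A_n=D_n=0$ if $I_n$ is empty or $s_n=0$. These variables are $\mathcal G_n$-measurable and do not depend on $\lambda$, and $D_n$ is tight. Along a subsequence, $(A_n,D_n)$ converges in law to some $(A,D)$ in $[-\infty,\infty]\times[0,\infty)$. Then (9) gives
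$$\Psi(z):=\mathbf E\int_A^{A+D}\frac z{\sqrt{2\pi}}e^{-z^2x^2/2}\,dx=1-\beta\qquad\text{for all }z=\lambda^{-1/2}\ge1,$$
where the integral is 0 if $A$ is infinite.

For complex $z$ with $|\arg z|<\pi/4$, the modulus of the integrand has integral $|z|/\sqrt{\operatorname{Re}z^2}$ over $\mathbb R$. This is locally bounded, so $\Psi$ is analytic in that sector by the theorems of Fubini and Morera. Hence $\Psi(z)=1-\beta$ for all $z>0$. But $\Psi(z)\le\mathbf E\min(1,zD)\to0$ as $z\downarrow0$, a contradiction. ∎

## D Proofs of theorems in section 5

Use the notation of algorithm 1, and put
$$\Omega=\operatorname{Cov}\Big(n^{-1/2}\sum_tY_t\Big),\qquad d_t=\mathbf EY_t-\mathbf E\bar Y,\qquad M=\frac1n\sum_{s,t}K_{st}d_sd_t^T.$$
Then $M\succeq0$. By weak stationarity, $M$ vanishes outside its $FF$ block.

**Lemma 4**

Under assumptions 1 to 6, $|\hat\Omega-\Omega-M|=O_p(e^{-c_1L})$ for some $c_1>0$.

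*Proof.* Put $\tilde Y_t=Y_t-\mathbf EY_t$, and expand each entry of $\hat\Omega$ using
$$Y_t-\bar Y=d_t+\tilde Y_t-(\bar Y-\mathbf E\bar Y).$$
The entries of $d_t$ are bounded, and the row sums of $(K_{st})$ are $O(k_n)$. The products of two $d$'s give $M$. By part 1 of lemma 1, the cross terms between $d$ and $\tilde Y$, and all terms containing $\bar Y-\mathbf E\bar Y$, are $O(k_n/\sqrt n)$ in $L^1$. By part 3, the term quadratic in $\tilde Y$ is within $O(k_n/\sqrt n)$ of its mean in $L^2$.

By part 2, that mean differs from the corresponding entry of $\Omega$ by at most
$$C\sum_{k\ge0}\min(1,k/k_n)\,(1+(k-L)_+)^{-\alpha}\le CL^2k_n^{-c_0},\qquad c_0=\min\Big(1,\frac{\alpha-1}2\Big).\tag{10}$$
For large $n$, both $1/k_n$ and $k_n/\sqrt n$ are at most $e^{-L}$. Summing over the $O(L^2)$ entries finishes the proof. ∎

*Proof of theorem 2.* Lemma 4 gives $\hat V^+=V_n+M_{FF}+o_p(1)$, which is the upper bound. Define $V_n^-$ like $\hat V^-$, with $\Omega$ in place of $\hat\Omega$. The entries of $\Omega$ are bounded, and both regularized inverses have norm at most $L$. So lemma 4 gives $\hat V^-=V_n^-+o_p(1)$. Completing the square,
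$$c^T(V_n-V_n^-)c=\min_b\Big\{\operatorname{Var}\Big(n^{-1/2}\sum_t(c^TF_t-b^TZ_t)\Big)+\frac{|b|^2}L\Big\}.\tag{11}$$
This is non-negative, which proves part 1.

Under strict stationarity $M=0$. The bound (10) also controls the difference between $\Omega$ and the long-run covariance matrix. We may therefore replace the variance in (11) by the long-run variance, with error $o(1)$. As $L\to\infty$, the minimum then decreases to the infimum in (4). This proves part 2.

For part 3, pass to any subsequence along which $\mathbf ET_n\to\mu$ and $V_n$ converges to some $V_\infty$. Put $c=\nabla G(\mu)$. By (3), the right side of (11) tends to 0. Also $\hat V^-=O_p(1)$ and $\nabla G(T_n)\to c$ in probability. So the bootstrap law converges in probability to $N(0,c^TV_\infty c)$. By lemma 1, the law of $\sqrt n(\hat\theta_n-\theta_n)$ has the same limit. ∎

In the rest of this appendix we work under the assumptions of theorem 3. Call $\{t-\ell,\dots,t\}$ the *window* of $\epsilon_t$. Let $\mathcal Q$ be the linear span of the centered monomials $\epsilon_t$ and $\epsilon_s\epsilon_t-\mathbf E\epsilon_s\epsilon_t$. Call $\epsilon_s\epsilon_t$ *far* if $|t-s|>3\ell$.

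A far monomial has $L^2$ norm $\sigma^2$ and is orthogonal to every other monomial. To see this, take the at most four indices in the product, and link those at distance at most $\ell$. Then $s$ and $t$ lie in different clusters, and different clusters are independent. A cluster of size one has mean zero. A cluster of size two has mean zero unless its indices coincide.

Call a sequence *local* if it is centered, lies in $L^4$, and is a fixed function of $(e_{t-R},\dots,e_{t+R})$ for some $R$.

**Lemma 5**

For every $k$ there is a local $\mathbb R^d$-valued sequence $u_t$, orthogonal to $\mathcal Q$, such that $\sum_{t=1}^n(F_t^k-u_t)$ is within bounded $L^2$ distance of $\mathcal Q^d$ as $n\to\infty$. Its long-run covariance $D_k$ tends to $V-V_*$ as $k\to\infty$.

*Proof.* The variable $F_t^k$ is correlated with only finitely many far monomials. Subtract its projection on them, and call the result $F_t'$. Define the matrix Laurent polynomials
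$$\Sigma(z)=\sum_j\mathbf E(W_jW_0^T)z^j,\qquad\Xi(z)=\sum_j\mathbf E(F_j'W_0^T)z^j.$$
By assumption 7, $\det\Sigma(1)\ne0$. With $\mathsf B$ the backshift operator and adj the adjugate, put
$$u_t=\frac{\det\Sigma(\mathsf B)\,F_t'-\Xi(\mathsf B)\operatorname{adj}\Sigma(\mathsf B)\,W_t}{\det\Sigma(1)}.$$
This sequence is local and orthogonal to the far monomials. Its cross-covariance generating function with $W$ is a multiple of $(\det\Sigma)\,\Xi-\Xi(\operatorname{adj}\Sigma)\Sigma=0$. Hence $u_t\perp\mathcal Q$.

On partial sums, a polynomial filter acts as its value at $z=1$, up to a bounded number of edge terms. This proves the assertion about partial sums. It follows that, in the seminorm $[\cdot]$, $u$ is the residual of $F^k$ after projection on the sequences $\epsilon_t$ and $\epsilon_t\epsilon_{t-j}$, $j\ge0$.

These sequences have the same closed span as $X_t$ and $X_tX_{t-j}$, $j\ge0$. One inclusion follows from (1). The other follows from $X_t=\sum\psi_j\epsilon_{t-j}$, since $\sum|\psi_j|<\infty$ and the normalized partial sums of the centered $\epsilon$-monomials are uniformly bounded in $L^2$. Finally $[F-F^k]\to0$ coordinatewise by (7). So (4) gives $D_k\to V-V_*$. ∎

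**Lemma 6**

Let $u_t$ be local and orthogonal to $\mathcal Q$. Let $I=\{1,\dots,N-2\ell\}$ and $U=N^{-1/2}\sum u_t$, summed over the $t$ with $\{t-R,\dots,t+R\}\subset I$. Let $\varphi:\mathbb R^d\to\mathbb R$ be bounded, with bounded derivatives up to order 3. Then there is a function $\rho$ of $e_I$ with $\|\rho\|_\infty=O(N^{-1/2})$ such that $\varphi(U)-\rho$ is orthogonal to $\mathcal Q$.

*Proof.* For $q\in\mathcal Q$ put $\bar q=\mathbf E(q\mid e_I)$. We show that, with $C$ independent of $q$ and $N$,
$$\|\bar q\|_2\le C\|\bar q\|_1\qquad\text{and}\qquad|\mathbf E\,\bar q\,\varphi(U)|\le CN^{-1/2}\|\bar q\|_2.\tag{12}$$
The functional $\bar q\mapsto\mathbf E\,\bar q\,\varphi(U)$ then has norm $O(N^{-1/2})$ on a subspace of $L^1(e_I)$. The Hahn-Banach theorem and the duality of $L^1$ and $L^\infty$ give $\rho$.

**The first inequality.** Each Hoeffding component $q_A$ has $|A|\le2\ell+2$. Regard it as a function of $|A|$ i.i.d. variables listed in time order. It is a linear combination of functions from one finite list: the components of $\epsilon_0$, the components of $\epsilon_0\epsilon_j$ for $0\le j\le\ell$, and the products of two components of $\epsilon_0$ in separate variables.

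All these functions lie in $L^4$, because $m\ge8$. Norms on a finite-dimensional space are equivalent, so $\|q_A\|_4\le C\|q_A\|_2$. By (6), $\|\bar q\|_4\le C\|\bar q\|_2$. Now use Hölder's inequality $\|\bar q\|_2^3\le\|\bar q\|_1\|\bar q\|_4^2$.

**A first order expansion.** Let $\xi$ be centered and depend on at most $2\ell+2$ of the $e_t$. We claim that
$$\mathbf E\,\xi\varphi(U)=\mathbf E(\xi U)^T\,\mathbf E\nabla\varphi(U)+O(\|\xi\|_2/N).\tag{13}$$
Let $U'$ collect the terms of $U$ that share a variable with $\xi$. Let $U''$ collect those that share a variable with $\xi$ or with a term of $U'$. Both have $L^4$ norm $O(N^{-1/2})$. Taylor's formula gives
$$\varphi(U)-\varphi(U-U')=U'^T\nabla\varphi(U-U'')+O\big(|U'|(|U'|+|U''|)\big).$$
Here $U-U'$ is independent of $\xi$, and $U-U''$ is independent of $(\xi,U')$. Multiply by $\xi$ and take expectations. Since $\mathbf E\xi U'=\mathbf E\xi U=O(\|\xi\|_2N^{-1/2})$, replacing $\mathbf E\nabla\varphi(U-U'')$ by $\mathbf E\nabla\varphi(U)$ costs $O(\|\xi\|_2/N)$. This proves (13).

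**The second inequality.** Write $q=q^{(1)}+q^{(2)}$, where $q^{(1)}$ collects the far monomials with both windows inside $I$. Then $\bar q=q^{(1)}+\bar q^{(2)}$, and these two terms are orthogonal.

A far monomial with a window disjoint from $I$ has conditional expectation zero. So a far monomial contributes to $\bar q^{(2)}$ only if one window straddles an end of $I$ and the other meets $I$. There are $O(N)$ of these, and $O(N)$ monomials that meet $I$ and are not far. Hence $\bar q^{(2)}$ has $O(N)$ Hoeffding components.

Apply (13) to each component. The main terms add up to zero, because $\mathbf E\,\bar q^{(2)}U=\mathbf E\,q^{(2)}U=0$. By the Cauchy-Schwarz inequality, the errors add up to $O(N^{-1/2}\|\bar q^{(2)}\|_2)$.

For $q^{(1)}$, the orthogonality of far monomials reduces the claim to
$$\sum_{s,t}\big(\mathbf E\,\epsilon_s\epsilon_t\varphi(U)\big)^2=O(1/N),\tag{14}$$
where the sum is over far pairs with both windows in $I$. By (13), every expectation here is $O(1/N)$. This suffices for the $O(N)$ pairs with $|t-s|\le4R+\ell$.

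For the other pairs, let $U_s$ and $U_t$ collect the terms of $U$ that share a variable with $\epsilon_s$ and with $\epsilon_t$. The pairs $(\epsilon_s,U_s)$ and $(\epsilon_t,U_t)$ depend on disjoint sets of variables. By independence, $\mathbf E\,\epsilon_s\epsilon_t\varphi(U)$ is unchanged if $\varphi(U)$ is replaced by
$$\varphi(U)-\varphi(U-U_s)-\varphi(U-U_t)+\varphi(U-U_s-U_t).$$
Let $U''$ now collect all terms of $U$ that share a variable with either of those sets. The last display equals
$$U_s^T\nabla^2\varphi(U-U'')U_t+O\big(|U_s||U_t|(|U_s|+|U_t|+|U''|)\big).$$
After multiplication by $\epsilon_s\epsilon_t$, the expectation of the main term factorizes. It vanishes because $\mathbf E\epsilon_sU_s=\mathbf E\epsilon_sU=0$. The remainder contributes $O(N^{-3/2})$ by Hölder's inequality. There are $O(N^2)$ pairs, so (14) and (12) follow. ∎

*Proof of theorem 3.* **Choice of labels.** Let $\varphi=(\varphi_i)$ be a finite family of non-negative functions with sum 1. For a centered vector $\zeta$, put
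$$\mathcal C(\varphi,\zeta)=\sum_i\frac{\mathbf E(\zeta\varphi_i(\zeta))\,\mathbf E(\zeta\varphi_i(\zeta))^T}{\mathbf E\varphi_i(\zeta)}.$$
This is the covariance of the conditional mean of $\zeta$ given a label drawn with probabilities $\varphi_i(\zeta)$.

Take $\zeta=\zeta_1+\zeta_2$ with independent $\zeta_1\sim N(0,V-V')$ and $\zeta_2\sim N(0,V'-V_*)$. Partition $\mathbb R^d$ into finitely many cells of positive probability for $\zeta_1$. Let $\varphi_i(\zeta)$ be the conditional probability, given $\zeta$, that $\zeta_1$ lies in cell $i$. Then $\mathcal C(\varphi,\zeta)$ is the covariance of the conditional mean of $\zeta_1$ given its cell. For fine partitions, it is arbitrarily close to $V-V'$.

By approximation in $L^2$, we can therefore fix smooth $\varphi_i$, bounded away from 0 and with bounded derivatives, such that $|\mathcal C(\varphi,\zeta)-(V-V')|<\eta/2$.

Take $u_t$ from lemma 5 for a large $k$. Then take $I$, $U$ and the corrections $\rho_i$ from lemma 6 for a large $N$. Since $\sum_i\varphi_i=1$, the sum $\sum_i\rho_i$ is orthogonal to $\mathcal Q$. Subtracting the average of the $\rho_i$ from each of them, we may assume $\sum_i\rho_i=0$. For large $N$,
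$$\pi_i(e_I)=\varphi_i(U)-\rho_i$$
is then a probability vector with entries bounded away from 0, and $\pi_i\perp\mathcal Q$.

Put $I_j=I+jN$. Given all the $e_t$, draw labels $\omega_j$, $j\in\mathbb Z$, independently with probabilities $\pi_i(e_{I_j})$. Unconditionally the labels are i.i.d. Let $Q_\omega$ be the conditional law of the series given $\omega$. Part 1 holds by definition.

**The conditional laws are white noise autoregressions.** Given $\omega$, the vectors $e_{I_j}$ and the variables in the gaps between them are all independent. The gap variables keep their law, and $e_{I_j}$ has the bounded density $\pi_i/\mathbf E\pi_i$, with $i=\omega_j$, relative to its original law. Use $e_{I_j}$ as the driving variable at time $jN+1$. The innovations are then finitely dependent and satisfy assumption 2 uniformly in $\omega$.

If the windows of a centered monomial meet at most one $I_j$, its conditional mean is zero, because $\pi_i\perp\mathcal Q$. The gaps have length $2\ell$, so this covers every $\epsilon_t$ and every $\epsilon_t^2-\sigma^2$. Otherwise the monomial is $\epsilon_s\epsilon_t$, with disjoint windows that meet different sets $I_j$. Its factors are then conditionally independent and conditionally centered. So assumptions 1 to 4 hold under every $Q_\omega$, with the original $a_j$ and $\sigma^2$.

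**The conditional covariance.** By lemma 1, the series $\sum_t\operatorname{Cov}_{Q_\omega}(F_s,F_t)$ converges uniformly in $s$ and $\omega$. Shifting $s$ by $N$ corresponds to shifting $\omega$. By the ergodic theorem, $V_n(Q_\omega)$ converges almost surely and in mean to a constant $V''$. The law of total variance gives
$$V''=V-\lim_n\operatorname{Cov}\big(\mathbf E(S_n\mid\omega)\big).\tag{15}$$
The same formula applies to $(X_t^2,\dots,X_tX_{t-p})$ in place of $F_t$, and its last term then vanishes. So assumption 5 passes from $P$ to almost every $Q_\omega$. This proves part 2.

Let $U^{(j)}$ be the copy of $U$ built from $e_{I_j}$. These sums omit a proportion $O(1/N)$ of the $u_t$. By (7) and lemma 5,
$$S_n=\sqrt{N/n}\sum_{0\le j<n/N}U^{(j)}+q_n+R_n,$$
where $q_n\in\mathcal Q^d$ and $\limsup_n\|R_n\|_2\le\Theta_{k+1,2}(F)+C_kN^{-1/2}$.

We have $\mathbf E(q_n\mid\omega)=0$, and conditional expectation does not increase $\|R_n\|_2$. The vectors $\mathbf E(U^{(j)}\mid\omega)=\mathbf E(U^{(j)}\mid\omega_j)$ are i.i.d. with covariance $\mathcal C(\varphi,U)+O(N^{-1/2})$.

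As $N\to\infty$, $U$ converges in law to $N(0,D_k)$ with bounded second moments. As $k\to\infty$, $D_k\to V-V_*=\operatorname{Cov}(\zeta)$. Choosing first $k$ and then $N$ large therefore brings the limit in (15) within $\eta/2$ of $\mathcal C(\varphi,\zeta)$. This proves part 3.

**The converse.** Choose any kernel and bandwidth satisfying assumption 6. Part 1 of theorem 2 holds under each $Q_\omega$, and hence under the joint law of $\omega$ and the data by dominated convergence. Under that joint law the data have law $P$. So $\hat V^-\to V_*$ and $\hat V^+\to V$ by part 2 of theorem 2, and the converse follows. ∎

*Proof of corollary 1.* Validity under $P$ itself gives $V\preceq\tilde V^++o_p(1)$. Next, apply theorem 3 with $V'=V_*$. Under almost every $Q_\omega$ we have $\tilde V^-\preceq V_*+\eta\,\mathrm{Id}+o_p(1)$. By dominated convergence, the same holds under $P=\mathbf EQ_\omega$. Since $\eta$ is arbitrary, part 2 of theorem 2 completes the proof. ∎
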